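# A Sharp Tail Bound for Entropy-Optimal Universal Generators of Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider exact generators that work for every discrete log-concave distribution, given its mode and a routine for its normalized probabilities. If such a generator always uses the least possible expected number of random bits, then for every $t\ge1$ there is a distribution for which it evaluates more than $t$ probabilities with probability at least $1/(64t^2)$. The geometric tail of the rejection method is therefore necessarily lost. The order $t^{-2}$ is exact: we construct one generator that attains the minimal number of bits and makes more than $t$ evaluations with probability at most $C/t^2$, for all $t$ and all these distributions. In unit-cost real arithmetic, with the unavoidable initial bits read as one integer, it is also uniformly fast.

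**AMS Subject Classification:** 65C10, 68Q17.

**Key Words:** Random variate generation, log-concave distributions, random bits, black-box algorithms, lower bounds.

## 1. Introduction

Let $p$ be a log-concave distribution on the integers, so that its support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$. Given a mode $m$ and a routine for $p_k$, Devroye [4] samples from $p$ in $4+p_m$ expected iterations. Hörmann's Algorithm DLC [9] lowers this to at most $3.164+p_m$, and so saves random numbers at the price of more evaluations in the set-up. We ask what it costs in evaluations to carry this saving to its limit.

A *generator* is a deterministic procedure that receives $m$, evaluates $p_k$ exactly at indices of its choice, and reads fair bits. It is *universal* if its output $X$ has law $p$ for every log-concave $p$. Let $T$ be the number of bits and $Q$ the number of evaluations for one variate, set-up included.

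The limit for $T$ is due to Knuth and Yao [10]. Put $K(p)=\sum_{l\ge0}(1-\sum_k2^{-l}\lfloor2^lp_k\rfloor)$, a number between the binary entropy $H$ and $H+2$. Then

$$E\,T-K(p)=\sum_{l\ge0}\sum_k\Big(2^{-l}\lfloor2^lp_k\rfloor-\Pr(X=k,\ T\le l)\Big),\tag{1}$$

and each term is a nonnegative multiple of $2^{-l}$. Call $(k,l)$ a *digit*, of index $k$, level $l$ and weight $2^{-l}$, if $\lfloor2^lp_k\rfloor$ is odd. Thus $E\,T=K(p)$ if and only if, for each digit $(k,l)$, exactly one bit string of length $l$ returns $k$. A universal generator with this property for all log-concave $p$ is *entropy-optimal*.

We prove that, for an absolute constant $C$ and all $t\ge1$,

$$\frac1{64t^2}\ \le\ \inf_{\text{entropy-optimal generators}}\ \sup_p\ \Pr(Q>t)\ \le\ \frac C{t^2}.$$

Section 2 contains the lower bound. Sections 3 and 4 give one generator that attains the upper bound for all $t$ at once. Related work is compared in Section 5.

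## 2. The Lower Bound

We take a triangular sequence whose sum is slightly above one and remove the surplus at hidden places. A parity argument shows that some bit string must search for them. The following lemma is a variant of one of Hegedűs [8]. Divisibility arguments for decision trees were used earlier in [11].

**Lemma 1:** Let $q\ge2$ be a power of two. Let $G$ be a multilinear polynomial in $x_1,\dots,x_{2q-1}$ with integer coefficients and degree less than $q$. If $G$ vanishes at all 0-1 vectors with exactly $q$ ones, then $G(0)$ is even.

**Proof:** The sum over these vectors of a monomial of degree $d<q$ is $\binom{2q-1-d}{q-1}$. By Lucas' theorem this is odd exactly when $d=0$. □

**Theorem 1:** Let $t\ge1$. Suppose that a universal generator satisfies $E\,T<K(p)+1/(64t^2)$ for every log-concave $p$. Then for some log-concave $p$ it has

$$\Pr(Q>t)\ge\frac1{64t^2}.$$

This holds even if it is also given $p_m$ and the end points of the support.

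**Proof:** Let $q$ be the power of two with $t<q\le2t$. Put $M=2q$ and $h=2^{-\ell}=1/(4M^2)$, so that $h\ge1/(64t^2)$. For $x\in\{0,1\}^{M-1}$ define

$$p^x_k=h\cdot\begin{cases}4(M-|k|)-x_{|k|}/q,&-M<k<0,\\ 4(M-k),&0\le k<M,\\ 1,&k=M,\end{cases}$$

and $p_k^x=0$ elsewhere. These sequences have the same support, the mode $0$, and the same value at the mode. They are log-concave. Indeed, for $-M<k<0$ and $i=M-|k|<2q$ we have

$$(4i-1/q)^2\ge16i^2-16=4(i-1)\cdot4(i+1).$$

At $k=M-1$ the condition is $4^2\ge8\cdot1$, and the other cases are immediate. If $x$ has $|x|$ ones, then $p^x$ has sum $1+h(1-|x|/q)$. So it is a distribution when $|x|=q$.

Suppose that, whenever $|x|=q$, every run makes fewer than $q$ evaluations before it stops or asks for bit number $\ell+1$. For arbitrary $x$ and $l\le\ell$, answer the evaluations according to $p^x$. Let $N_{k,l}(x)$ count the strings of length $l$ on which the generator returns $k$ after reading exactly that string and making fewer than $q$ evaluations.

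An evaluation reveals at most one coordinate of $x$. Hence $N_{k,l}$ is a sum of products of fewer than $q$ factors $x_i$ or $1-x_i$ in distinct variables. The number $\varepsilon_{k,l}(x)=\lfloor2^lp^x_k\rfloor\bmod2$ depends on at most one coordinate.

For $|x|=q$ the left side of (1) is less than $2^{-\ell}$. All its terms with $l\le\ell$ therefore vanish, which gives $N_{k,l}(x)=\varepsilon_{k,l}(x)$. By Lemma 1, $N_{k,l}(0)\equiv\varepsilon_{k,l}(0)\pmod 2$, and in particular $N_{k,l}(0)\ge\varepsilon_{k,l}(0)$. The strings counted at $x=0$ form a prefix-free set, so

$$1\ge\sum_k\sum_{l\le\ell}2^{-l}N_{k,l}(0)\ge\sum_k\sum_{l\le\ell}2^{-l}\varepsilon_{k,l}(0)=\sum_kp^0_k=1+h.$$

This is a contradiction. Thus for some $x$ with $|x|=q$, some string of at most $\ell$ bits causes at least $q>t$ evaluations. It has probability at least $h$. □

**Remark:** If $p$ is known only up to a constant factor, even $E\,Q$ is unbounded for entropy-optimal generators. Let $N$ be a power of two. Take weights $1$ for $-N<k\le0$ and $e^{-\lambda k^2}$ for $1\le k\le2N$, where $\lambda>0$ makes the latter sum to $N$. With probability $1/2$ the generator returns some $k\le0$ after $\log_2(2N)$ bits. Such a run must evaluate all $2N$ weights on the right. Otherwise we could raise an unread weight slightly, preserving log-concavity and making $p_k$ smaller than the probability of the run. Hence $E\,Q\ge N$.

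## 3. The Method

We reserve bit strings for the digits that an upper bound on $p$ allows. When there are too few strings, those that have not yet succeeded compute a better bound. Refinement after failure is the idea of adaptive rejection sampling [7], [14]. To make it rare enough, we also commit strings to short blocks of indices, inside which they can finish without further information. This is related to the refinement of Knuth–Yao trees in [13].

Shift the mode to $0$ and put $P=p_0$, $L=\lfloor\log_2(1/P)\rfloor$ and $\sigma=2^L$. Then $1/2<\sigma P\le1$, and no digit has level below $L$. All $O$-constants are absolute. We use Devroye's inequality [4], which is the first part of

$$p_k\le Pe^{1-P|k|}\le3P\,2^{-\lfloor|k|/(2\sigma)\rfloor}.\tag{2}$$

In *stage* $s\ge0$ we write $n=2^s$. Its *blocks* are the single integers if $n^2\le\sigma$, and the intervals $[in,(i+1)n)$, $i\in\mathbb Z$, otherwise. Each block is a union of blocks of the previous stage.

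The rate in part (a) of the next lemma is the familiar one for sandwich approximation of convex functions [12]. Part (b) controls the effect of rounding at all levels simultaneously.

**Lemma 2:** In stage $s$, $O(n)$ evaluations, chosen without random bits, give sequences $0\le a\le p\le b\le P$ with the following properties.

(a) $\sum_k(b_k-a_k)=O(n^{-2})$.

(b) For every $h=2^{-l}$, only $O(n^{-2}/h)$ blocks contain an index with $\lfloor a_k/h\rfloor\ne\lfloor b_k/h\rfloor$.

(c) As $s$ grows, $a$ does not decrease and $b$ does not increase. On a range $|k|=O(\sigma(s+1))$ both consist of $O(n(s+1))$ linear pieces. Outside it $a=0$, and $b$ is the minimum of $P/n^3$ and the right side of (2).

**Proof:** We treat $k\ge0$; the other side is symmetric. Where $p_k>0$, the number $r_k=1-p_{k+1}/p_k\in[0,1]$ is nondecreasing in $k$.

*Zones.* Let $\tau=\max(1,\sigma/n^3)$. The *grid points* are the multiples $k\ge0$ of $\tau$ with $p_k\ge P/n^3$. By (2) there are $O(n^3(s+1))$ of them. The *class* of $k$ is $(x,i)$, where

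$$x=\lfloor\log_2(P/p_k)\rfloor,\qquad i=\max\big(-3s-1,\ \lfloor\log_2(\sigma r_k)\rfloor\big).$$

Both entries are nondecreasing in $k$, and $x\le3s$ on the grid. If $i\ge3s$, then $\tau r_k\ge1$, so $x$ increases at the next grid point. Hence only $O(s+1)$ classes occur on the grid.

A *zone* is the interval $[k_0,k_1]$ from the first to the last grid point of a class. Bisection finds all zones with $O((s+1)^2)$ evaluations.

Outside the zones put $a=0$. Put $b=P$ on the $\tau-1$ indices after each zone, and use the minimum in (c) on the remaining tail. The sum of $b$ outside the zones is $O((s+1)n^{-3})=O(n^{-2})$. This part therefore satisfies (a). It also satisfies (b), since an index counted there has $b_k\ge h$.

For a zone put $W=k_1-k_0$, $\Delta=p_{k_0}-p_{k_1}$ and $A=W\Delta$. If $A=0$, then $p$ is known on the zone and we take $a=b=p$. Assume $A>0$.

By (2), $W=O(\sigma(x+1))$. If $i\ge0$, we also have $W\le\sigma2^{-i}$, because $p$ falls by less than a factor two on the zone. Moreover $\Delta\le2^{-x}P\min(1,2^{i+1}W/\sigma)$. Thus

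$$A=O\big((x+1)^2\,2^{-x-|i|}\big),$$

and the sum of $A^{1/3}$ over the zones is $O(1)$. With $\mu=\lceil nA^{1/3}\rceil$ we obtain

$$\sum_{\text{zones}}\mu=O(n),\qquad\sum_{\text{zones}}A/\mu^2=O(n^{-2}).\tag{3}$$

*Bounds within a zone.* Call a height $y$ *undecided at $k$* if $a_k<y\le b_k$. We claim that $O(\mu)$ evaluations give

$$b-a=O(\Delta/\mu^2),\quad\text{with each height undecided at no more than }1+O(W/\mu^2)\text{ indices.}\tag{4}$$

If $i=-3s-1$, then $\mu=O(1)$, and the constants $a=p_{k_1}$, $b=p_{k_0}$ suffice.

Otherwise the differences $p_k-p_{k+1}=p_kr_k$ vary by less than a factor four, so they lie between $\Delta/(4W)$ and $4\Delta/W$. For a subinterval $[k',k'']$ put

$$w=k''-k',\qquad\rho=\ln(p_{k'}/p_{k''})+\ln(r_{k''}/r_{k'}).$$

The quantity $\rho$ is additive, with total at most $\ln4$. On the subinterval the differences vary by at most a factor $e^\rho$. Hence $p$ differs from its chord by at most $4w\rho\Delta/W$.

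Starting with the zone, halve at an integer every interval with $w\ge2$ and $w\rho>W/\mu^2$. An interval halved at depth $d$ has $w\le2^{1-d}W$, and hence $\rho>2^{d-1}/\mu^2$. So at most $\min(2^d,3\mu^22^{-d})$ intervals are halved at depth $d$, and $O(\mu)$ in all.

Let $a$ and $b$ be the resulting polygon minus and plus $4\Delta/\mu^2$. The polygon falls by at least $\Delta/(4W)$ per step, which proves (4). Part (a) follows from (3) and (4).

*Additional evaluations.* In each zone we do three more things.

1. If $W\le\mu$, evaluate the whole zone.
2. Take the least power of two above $\Delta/\mu$. For each of its at most $\mu+1$ multiples in $(p_{k_1},p_{k_0}]$, evaluate one index at which it is undecided, if there is one.
3. Take the least power of two above $\Delta$. If it has a multiple in $(p_{k_1},p_{k_0}]$, find by bisection the consecutive grid points between which $p$ falls below this multiple.

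In total these cost $O(n)$ evaluations. Now tighten the bounds by monotonicity. If $k'\le k\le k''$ are the nearest evaluated indices, replace $b_k$ by $\min(b_k,p_{k'})$ and $a_k$ by $\max(a_k,p_{k''})$. Then no height is undecided at an evaluated index, and only heights in $(p_{k_1},p_{k_0}]$ are undecided anywhere in the zone.

*Proof of (b).* Let $U$ count the blocks containing an index of the zone at which a multiple of $h$ is undecided.

- If $h>\Delta$, only the height in item 3 matters. Then $U\le\tau-1$, and $U=0$ unless $h\le P$. So $hU\le n^{-3}$.
- If $\Delta/\mu<h\le\Delta$, at most $2\Delta/h$ heights matter. Item 2 removes the term $1$ in (4) for each of them. So $hU=O(A/\mu^2)$.
- Let $h\le\Delta/\mu$ and $n^2>\sigma$. By item 1 we may assume $W>\mu$. The zone meets at most $W/n+2=O(W/\mu)$ blocks, so $hU=O(A/\mu^2)$.
- Let $h\le\Delta/\mu$ and $n^2\le\sigma$. Then (4) gives $hU=O(\Delta+A/\mu^2)$. The sum of $\Delta$ over the zones is at most $P\le n^{-2}$.

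Summing over the $O(s+1)$ zones and using (3) proves (b).

Finally replace $a$ by its maximum, and $b$ by its minimum, with the bounds of the earlier stages. This preserves (a) and (b). The stages have $O(n)$ break points together in the range of (c), and between two of them we take the maximum or minimum of $s+1$ lines. This gives (c). □

For a level $l$ and a stage $s$, put $h=2^{-l}$ and

$$\gamma_k=\max(a_k,h\lfloor p_k/h\rfloor),\qquad\gamma_k^+=\max(a_k,h\lfloor b_k/h\rfloor).$$

Write $\gamma(B)=\sum_{k\in B}\gamma_k$, and define for each block

$$\theta(B)=\lfloor\gamma(B)/h\rfloor,\qquad\theta^+(B)=\lfloor\gamma^+(B)/h\rfloor.$$

We want to commit $\theta(B)$ strings of length $l$ to $B$. Computing this number requires the values of $p$ on $B$. Its upper bound $\theta^+$ is known without further evaluations and has finite support.

We have $\gamma\le p$, so $\sum_B\theta(B)\le2^l$. Also $\gamma$ does not decrease when $l$ or $s$ grows. On a block not counted in Lemma 2(b), $\theta^+=\theta$. On any other block, $\theta^+-\theta\le1+\sum_{k\in B}(b_k-a_k)/h$. Therefore

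$$h\sum_B\big(\theta^+(B)-\theta(B)\big)=O(4^{-s}).\tag{5}$$

It remains to say what a committed string will return. The generator passes through *epochs*. The first has level $L$ and stage $0$. From one epoch to the next, either the level or the stage increases by one.

In each epoch some unused digits are put into *packets* of weight $h$, each lying in one block. Let $hu(B)$ be the weight of the packets in $B$ before the epoch, and $hv(B)$ their weight after it. Given $v(B)$, list the unused digits of $B$ by increasing level, and within a level by increasing index. Cut $v(B)-u(B)$ consecutive segments of weight $h$ from the front of the list. These are the new packets, and we name them $(B,y)$ for $u(B)\le y<v(B)$.

If $v\le\theta$ in one epoch, then $u\le\theta$ in the next, because $u$ is an integer and $\gamma$ does not decrease.

**Lemma 3:** Suppose that the integers $v$ satisfy $u\le v\le\theta$ in every epoch, and that $v=\theta$ in every epoch after which the level increases. Then the packets can be formed. When level $l$ is left, all digits of level at most $l$ are in packets.

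**Proof:** We use induction on the epochs. Consider epoch $e$, with level $l$ and sequence $\gamma$. By induction, all unused digits have level at least $l$. Their weights in the list of $B$ are nonincreasing powers of two, none above $h$. So the partial sums cannot jump over a multiple of $h$. The total weight of the list is at least $h(v(B)-u(B))$, since $\gamma\le p$. Hence the packets exist; the last one may be infinite.

For $i\le e$, let $D_i(S)$ be the set of digits with index in $S$ that have level at most $l$ or were used in epochs up to $i$. We claim that its weight is at most $\gamma(S)$ whenever $S$ is a union of blocks of epoch $i$. For $i=-1$, when nothing is used, this holds for every $S$ by the definition of $\gamma$.

Let $S$ be a block of epoch $i$. That epoch takes an initial segment of a list ordered by level. If it takes only digits of level at most $l$, then $D_i(S)=D_{i-1}(S)$. Otherwise it exhausts these digits, and $D_i(S)$ is the union of the packets formed in $S$ so far. Its weight is then at most $\gamma(S)$, because $v\le\theta$ in epoch $i$ and $\gamma$ has not decreased since. This proves the claim.

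Now let $B$ have $N$ unused digits of level $l$ before epoch $e$. Then $D_{e-1}(B)$ has weight $h(u(B)+N)$, so $N\le\theta(B)-u(B)$. These $N$ digits come first in the list. They are therefore all taken if $v(B)=\theta(B)$. □

## 4. The Algorithm

The algorithm keeps a *quota* $c(B)$ for each block and a number $F$ of spare places, with $F+\sum_Bc(B)=2^l$. These quantities and the sequence of epochs depend on $p$ but not on the bits. The bits read so far determine a *label*, which is either $(B,y)$ with $0\le y<c(B)$ or $(*,z)$ with $0\le z<F$.

The steps below describe the renaming of all labels, but a run computes only its own. Lists are numbered from zero and blocks are ordered from left to right. Evaluated probabilities are stored. Those found in steps 2.3 and 2.5 are not used to improve $a$ and $b$.

**Algorithm EO:**

**1:** [*Set-up*] Compute $P$ and $L$. Set $l\leftarrow L$, $s\leftarrow0$, $c\leftarrow0$, $F\leftarrow2^L$, and compute $a,b$ for stage $0$. Read $L$ bits as an integer $z$ and take the label $(*,z)$.

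**2:** [*One epoch*]

**2.1:** [*Release the places that are not needed.*] Compute $\theta^+$. Rename the labels $(B,y)$ with $\theta^+(B)\le y<c(B)$, in lexicographic order, as $(*,F),(*,F+1),\dots$. Increase $F$ by their number and set $c\leftarrow\min(c,\theta^+)$.

**2.2:** [*Reserve new places.*] List lexicographically the pairs $(B,y)$ with $c(B)\le y<\theta^+(B)$. Let $N$ be the minimum of $F$ and the length of the list. Rename $(*,z)$ as entry $z$ of the list if $z<N$, and as $(*,z-N)$ otherwise. Set $F\leftarrow F-N$ and raise each $c(B)$ by the number of its entries among the first $N$.

**2.3:** [*Test.*] The packets of this epoch are defined by $v=\min(c,\theta)$. If the label is $(B,y)$, evaluate $p$ on $B$, and if $y<v(B)$ go to step 3.

**2.4:** [*Next level.*] If $c\ne\theta^+$, go to step 2.5. Otherwise set $l\leftarrow l+1$, $c\leftarrow2c$, $F\leftarrow2F$. Read a bit $\beta$, replace the second entry $y$ of the label by $2y+\beta$, and go to step 2.

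**2.5:** [*Next stage.*] Set $s\leftarrow s+1$ and compute the new $a,b$. For each new block $B$, let $c(B)$ be the sum of the quotas of the old blocks $B'\subseteq B$; also $u(B)=\sum v(B')$. Rename the labels $(B',y)$ with $v(B')\le y<c(B')$, in lexicographic order, as $(B,u(B)),\dots,(B,c(B)-1)$. A run holding such a label evaluates $p$ on $B$ for this purpose. Go to step 2.

**3:** [*Output from the packet $(B,y)$*]

**3.0:** Set $z\leftarrow0$.

**3.1:** Let $N$ be the number of digits of level $l$ in the packet. If $z<N$, return the index of digit number $z$ among them. Otherwise read a bit $\beta$, set $z\leftarrow2(z-N)+\beta$, $l\leftarrow l+1$, and repeat step 3.1.

**Theorem 2:** Algorithm EO is universal and entropy-optimal. There is an absolute constant $C$ such that $\Pr(Q>t)\le C/t^2$ for every log-concave $p$ and every $t\ge1$.

**Proof:** We show that the following holds at the start of each epoch. We have $u\le\min(c,\theta)$, and the strings of length $l$ that have not reached step 3 carry the labels

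$$(B,y),\quad u(B)\le y<c(B),\qquad\text{and}\qquad(*,z),\quad0\le z<F,$$

each exactly once.

This is true after step 1. Steps 2.1 and 2.2 preserve it, since $u\le\theta\le\theta^+$. In step 2.3 we therefore have $u\le v\le\theta$, and each new packet is selected by exactly one string. The labels that remain in $B$ are those with $v(B)\le y<c(B)$. Step 2.4 or 2.5 then restores the statement for the next epoch. If the level increases, then $c=\theta^+\ge\theta$, so $v=\theta$. Thus Lemma 3 applies.

Suppose that an epoch of stage $s$ ends in step 2.5. Then $F=0$ and $\sum\theta^+>\sum c=2^l\ge\sum\theta$. By (5), $2^{-l}=O(4^{-s})$. So this happens only finitely often at each level, and every level is eventually left. By Lemma 3, every digit belongs to a packet.

At level $l$ of step 3, the continuations of the selecting string that are still running carry the values $z=0,\dots,R-1$ once each. Here $R2^{-l}$ is the weight of the digits of level at least $l$ in the packet. This follows by induction, starting from $R=1$. Hence each digit $(k,l)$ corresponds to exactly one string of length $l$ that returns $k$. The weights of all digits sum to one, so the algorithm stops almost surely, has law $p$, and is entropy-optimal.

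Consider again an epoch of stage $s$ that ends in step 2.5. Since $F=0$ and $c\le\theta^+$, the number of strings that reach this step is $\sum(c-v)\le\sum(\theta^+-\theta)$. By (5),

$$\Pr(\text{stage }s+1\text{ is started})=O(4^{-s}).\tag{6}$$

When the level increases within a stage, $\theta^+$ at least doubles, so step 2.1 releases nothing. A run therefore evaluates at most two blocks per stage: one in step 2.5 and one in step 2.3. Step 3 needs no new values, since the packets in $B$ are determined by $p$ on $B$, the earlier bounds and the quotas. Together with Lemma 2, this shows that a run ending in a stage at most $s$ makes $O(2^s)$ evaluations. The tail bound follows from (6). □

The blocks of length one in the early stages allow us to bound the remaining work as well.

**Theorem 3:** Count one unit for an evaluation and for each real arithmetic operation, comparison, floor, logarithm or exponential. Count one unit for reading the first $L$ bits as an integer, and one for each further bit. Then the expected time of Algorithm EO, set-up included, is bounded uniformly over all log-concave $p$.

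**Proof:** Put $j=l-L$. Call a quantity *moderate* if it is at most $n$ times a fixed polynomial in $s+j$. It suffices to show that each epoch and each execution of step 3.1 has moderate cost. Indeed, entropy-optimality and (2) give

$$\Pr(T>L+j)\le\sum_k\min(p_k,2^{-L-j})=O((j+1)2^{-j}).$$

Taking $j=3s$ and using (6), the time is at most $2^s$ times a polynomial in $s$, except with probability $O(4^{-s})$. Its expectation is then bounded.

The construction in Lemma 2 has moderate cost. We treat the other work in four parts.

*Sums of floors.* Let $\varphi(k)=\lfloor\alpha k+\beta\rfloor$ take values in $[0,2^j]$ for $0\le k<M$. A standard Euclid-like recursion computes $\sum\varphi(k)$, $\sum k\varphi(k)$ and $\sum\varphi(k)^2$ in $O(j+1)$ operations. Subtract an integer linear function, and reverse the order if necessary, so that $0\le\alpha\le1/2$ and $0\le\beta<1$. This does not increase $|\alpha|$. Put $M'=\varphi(M-1)\le\min(M/2,2^j+1)$. Then $\varphi(k)$ counts the integers $1\le y\le M'$ with $\lceil(y-\beta)/\alpha\rceil\le k$. Exchanging the order of summation reduces the three sums to the same three sums for $y\mapsto\lceil(y-\beta)/\alpha\rceil$, which have $M'$ terms.

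*Stages with $n^2\le\sigma$.* Here $\theta^+(k)=\lfloor b_k/h\rfloor$. At the start of the current level the quota was $c_0(k)=2\lfloor b^\circ_k/(2h)\rfloor$ for an earlier bound $b^\circ\ge b$, or $c_0=0$ if $l=L$. Within a level $\theta^+$ does not increase, and step 2.2 works from left to right. So $c=\theta^+$ to the left of one index and $c=\min(c_0,\theta^+)$ to the right of it. For $z\le2y$,

$$\min(2\lfloor y\rfloor,\lfloor z\rfloor)=\begin{cases}\lfloor z\rfloor,&z\le2y-1,\\ \lfloor y\rfloor+\lfloor z/2\rfloor,&z>2y-1.\end{cases}$$

Hence, on each of a moderate number of intervals, $c$ and $\theta^+$ are sums of at most two functions of the type $\varphi$. Sums of floors give the lengths of the lists in steps 2.1 and 2.2 and the position of any entry.

To find the entry in a given position, first find its interval. Then, for each of the boundedly many functions $\varphi$ in turn, use binary search over its values to reach a subinterval on which it is constant. One division finishes the search.

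*Stages with $n^2>\sigma$.* By Lemma 2(c), only $O(n(s+j+1))$ blocks have nonzero $c$ or $\theta^+$, so we use tables. The first table of quotas comes from sums of floors. Where $b-a\ge h$, we have $\gamma^+/h=\lfloor b/h\rfloor$. Elsewhere put $f=\lfloor a/h\rfloor$ and $g=\lfloor b/h\rfloor$. Then $g-f\in\{0,1\}$ and

$$\gamma^+/h=(1-g+f)\,a/h+\tfrac12(g^2+g-f^2-f).$$

The three sums therefore give all values $\theta^+(B)$ at moderate cost.

*Work inside a block.* The block of the label has at most $n$ indices, and there have been at most $s+j+1$ epochs. So $u$ and $v$ can be recomputed for all its sub-blocks and all these epochs at moderate cost. To find the digits of a packet up to level $l$, scan the digits of the block in list order. Give each to the earliest epoch in which its sub-block has not yet received its weight $h(v-u)$, if there is one. No deeper digit is needed, so this too has moderate cost. □

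## 5. Comparison of algorithms

Algorithm DLC [9] makes a bounded number of evaluations in its set-up and at most one per iteration. Its number of evaluations has a uniformly geometric tail, as in [4]. For continuous log-concave densities, Devroye's acceptance-complement generator [5] even needs only a fixed number of evaluations. Theorem 1 shows that neither property is compatible with entropy-optimality in the discrete case. It also shows that a universal generator that never makes more than $t$ evaluations exceeds $K(p)$ by at least $1/(64t^2)$ expected bits for some $p$.

Bodini and Durand [1] combine the generator of [4] with lazy comparisons to economize on bits for classical log-concave laws, but they do not attain $K(p)$. Methods that come closer use more information about $p$. Draper and Saad [6] use fewer than $H+2$ expected bits after preprocessing the whole list of rational probabilities. Knuth and Yao [10] and Saad and Lee [13] attain the minimum from the whole list or from the distribution function. Algorithm EO attains it from the same input as the generator of [4].

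The closest lower bounds concern other restrictions. Chewi et al. [2] count the evaluations needed to build a rejection envelope for unnormalized distributions with a shape constraint. Draper and Saad [3] bound the memory needed to save bits over many variates. In Theorem 1 the mode and the normalization are known and memory is unlimited, so the bound is caused by the economy of bits alone.

## 6. Conclusions

A universal generator for discrete log-concave distributions with known mode and normalization can use the minimal number of random bits. The price is a tail of exact order $t^{-2}$ for the number of evaluations. In particular, $E\,Q^\alpha$ can be bounded uniformly in $p$ for all $\alpha<2$, and no entropy-optimal generator achieves this for any $\alpha>2$. We have not decided the case $\alpha=2$ or determined the best constant in the tail bound. Algorithm EO relies on exact real arithmetic and has not been implemented, and we do not claim that it is faster than Algorithm DLC in practice.
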